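# Global Convergence of a Distributed Stochastic Approximation Algorithm with Rare Broadcasts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distributed stochastic approximation algorithm is usually judged by how well it imitates its centralized analogue, whose spurious local minima it inherits. We ask whether it can do better by communicating less. We consider nodes whose mean fields have a common zero, as in a well-specified statistical model. If broadcast gossip is made suitably rare, the unmodified algorithm converges almost surely to this zero from every initial point. The usual requirement that the average field decrease a Lyapunov function is replaced by the requirement that, at each point, at least one node decrease it. For step sizes $\gamma_n$, the critical communication probability is of order $\gamma_n\log\sum_{k\le n}\gamma_k$. Below this threshold, Polyak averaging can still be asymptotically efficient. As an application, online maximum likelihood source localization becomes globally convergent and efficient under a simple angle condition on the sensors.

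## I. Introduction

Stochastic gradient recursions are local methods. With decreasing step sizes they follow a gradient flow more and more closely, so that a nondegenerate local minimum can hold them forever. This is also true of their distributed versions, when these are tuned to reproduce the centralized dynamics.

We study the algorithm of Bianchi, Fort and Hachem [1]. Each of $N$ nodes keeps an estimate $\theta_{n,i}\in\mathbb R^d$, and two operations are carried out at time $n$.

**[Local step]** Node $i$ uses its observation $Y_{n,i}$ to compute
$$\tilde\theta_{n,i}=\theta_{n-1,i}+\gamma_nY_{n,i}.\tag{1}$$

**[Gossip step]** The results are mixed by a random row-stochastic matrix $W_n=[w_n(i,j)]$:
$$\theta_{n,i}=\sum_{j=1}^N w_n(i,j)\,\tilde\theta_{n,j}.\tag{2}$$

Two economies are allowed in [1]. Gossip may be a one-way broadcast, and the probability $r_n$ of a communication at time $n$ may tend to zero. It is shown there that, within certain limits, neither changes the limit points. Our question goes the other way: *can these two economies remove the bad limit points while preserving the good one?*

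**Contributions.** Put $\Gamma_n=\gamma_1+\dots+\gamma_n$, and let $h_i$ be the mean field of node $i$. Suppose that the $h_i$ have a common zero $\theta_\star$, which can be approached from any point by following the $h_i$ one after another in some order. The nodes need not know this order.

- If broadcasts have probability at least of order $\gamma_n$ and $r_n\le\kappa_-\gamma_n\log\Gamma_n$, all nodes converge almost surely to $\theta_\star$ from any initial state (Theorem 1).
- The order of this bound is sharp. If $r_n\ge\kappa_+\gamma_n\log\Gamma_n$, a spurious local minimum remains a trap (Theorem 2). Pairwise gossip alone may fail at every rate (Proposition 1).
- Global convergence has no asymptotic cost. The averaged estimates satisfy an unconditional Central Limit Theorem (CLT), with the centralized covariance when most exchanges are pairwise (Theorem 3).
- In source localization, our assumptions hold as soon as the sensors span two hyperplanes meeting at an angle larger than $60^\circ$. The source may be anywhere, apart from at most $N$ explicit points (Theorem 4).

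We do not determine the best constants $\kappa_\pm$. As in simulated annealing, the statements are asymptotic, and the time needed to leave a local minimum may be very long.

**Motivations and examples.** In distributed maximum likelihood estimation, $h_i=-\nabla F_i$, where $F_i$ is the Kullback–Leibler contrast of node $i$. If the model is well specified, the true parameter minimizes every $F_i$. A spurious minimum of $\sum_iF_i$ is typically only a compromise between nodes pulling in different directions. Frequent gossip hides this difference and rare gossip exposes it.

During a silence, node $i$ descends its own contrast. A short burst of broadcasts can then copy its estimate to the whole network. A scenario made of such episodes, of total duration $T$ on the clock $\Gamma_n$, has probability roughly $\exp(-Tr_n/\gamma_n)$. Below the logarithmic threshold, these probabilities are not summable over successive periods. Near $\theta_\star$ the same scenarios are harmless, because every node is at rest there.

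**Position w.r.t. existing works.** The convergence theorems of [1] require $r_n\ge c\,n^{\alpha}\gamma_n$ for some $\alpha>1/2$. They therefore lie on the trapping side of our threshold. The CLTs of [1] and [2] are conditional on the limit point. In [2], the lack of double stochasticity appears as a loss of accuracy, whereas here it is what makes global convergence possible. Vanishing communication rates are studied in [3] for linear models and in [4] for strongly convex objectives, where spurious minima do not arise.

Swenson, Kar, Poor and Moura [5] reach global minima by adding annealing noise at each node, following Gelfand and Mitter [6]. They need no common minimizer, and they obtain convergence in probability. Under our structural assumptions no noise is added, the convergence is almost sure, and the rate and covariance are optimal. The logarithmic threshold is the counterpart of the classical cooling schedule [7].

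The closest idea is due to Benaïm and Strickler [8, Theorem 3.1]. For a time-homogeneous process switching between vector fields, they show that an accessible and locally stable common zero attracts almost surely. Wojtowytsch [9] uses a related argument for constant-step gradient descent whose noise vanishes at the global minimum. We borrow this principle and the notion of accessibility. In our setting the switching has to be produced by the network, the observations remain noisy at $\theta_\star$, and the gossip rate on the clock $\Gamma_n$ may diverge. This divergence is what yields efficiency.

For localization, Blatt and Hero [10] avoid local minima by replacing the likelihood with a convex feasibility problem. Zeng *et al.* [11] obtain an efficient estimator by a centralized two-stage method. In [12], distributed likelihood ascent only refines a preliminary estimate. Our result concerns the likelihood recursion itself, with no preliminary stage.

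Section II gives the model. Sections III and IV deal with convergence and with fluctuations. Section V treats estimation and localization. The proofs are in the appendix.

## II. The Model and the Basic Assumptions

Stack the estimates and the observations into vectors $\boldsymbol\theta_n,\boldsymbol Y_n\in\mathbb R^{dN}$. We identify an $N\times N$ matrix $W$ with $W\otimes I_d$. Then (1)–(2) read
$$\boldsymbol\theta_n=W_n(\boldsymbol\theta_{n-1}+\gamma_n\boldsymbol Y_n).\tag{3}$$
We write $\mathbb P_{n,\boldsymbol x}$ for the law of this recursion started from $\boldsymbol\theta_n=\boldsymbol x$.

### A. Observation and Network Models

The network is a connected undirected graph on $N\ge2$ nodes, with edge set $\mathsf E$. Fix $\beta\in(0,1)$, and let $(e_i)$ be the canonical basis of $\mathbb R^N$. A broadcast by node $i$ and a pairwise exchange along $\{i,j\}$ are described by
$$B_i=I-\beta\sum_{j:\{i,j\}\in\mathsf E}e_j(e_j-e_i)^T,\qquad P_{ij}=I-\tfrac12(e_i-e_j)(e_i-e_j)^T.$$

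**Assumption 1.** The matrices $W_n$ are independent. With probability $p_n$, $W_n$ is a uniformly chosen $B_i$. With probability $q_n$, it is a uniformly chosen $P_{ij}$. Otherwise $W_n=I$. We set $r_n=p_n+q_n$.

The case $q_n=0$ is the broadcast scheme of [1] with a vanishing communication rate.

**Assumption 2.** The sequence $(\gamma_n)$ is positive and nonincreasing, with $\sum_n\gamma_n=\infty$ and $\sum_n\gamma_n^2<\infty$.

**Assumption 3.** We have $Y_{n,i}=y_i(\theta_{n-1,i},X_n)$, where the $y_i$ are measurable and $(X_n)$ is i.i.d. and independent of $(W_n)$. Moreover,
$$\mathbb E|y_i(\theta,X_1)|^2\le C(1+|\theta|^2),$$
and the local mean fields $h_i(\theta)=\mathbb E\,y_i(\theta,X_1)$ are locally Lipschitz.

The mean field of the centralized algorithm is $h=N^{-1}\sum_ih_i$.

### B. Relay Paths

A *relay path* is a continuous curve made of finitely many pieces, each of which solves $\dot z=h_i(z)$ for some $i$ during a finite time. A point $\vartheta$ is *accessible* from $x$ if relay paths starting at $x$ can end arbitrarily close to $\vartheta$. The following test is enough for our applications.

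**Lemma 1.** *Let $D\subset\mathbb R^d$ be open, let $\vartheta\in\mathbb R^d$, and let $V:D\to\mathbb R_+$ be continuously differentiable. Assume that $\{\vartheta\}\cup\{V\le a\}$ is compact for every $a\geq 0$, and that*
$$\min_{1\le i\le N}\nabla V(z)^Th_i(z)<0\qquad\text{for all }z\in D\setminus\{\vartheta\}.\tag{4}$$
*Then $\vartheta$ is accessible from every point of $D$.*

The Lyapunov condition of [1] bears on the average of the quantities in (4). Here only the smallest one matters.

## III. Convergence Results

### A. Assumptions on the Local Mean Fields

**Assumption 4.** There is a point $\theta_\star$ with the following properties.

a) As $\theta\to\theta_\star$, $h_i(\theta)=-H_i(\theta-\theta_\star)+O(|\theta-\theta_\star|^2)$. The matrices $H_i$ are symmetric and nonnegative, and $H=N^{-1}\sum_iH_i$ is positive definite.

b) For some $R>0$ and all $i$, $(\theta-\theta_\star)^Th_i(\theta)<0$ whenever $|\theta-\theta_\star|\ge R$.

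c) The point $\theta_\star$ is accessible from every point of $\mathbb R^d$.

No single node has to identify $\theta_\star$, even locally. The field $h$ may have many other stable zeros.

### B. Almost Sure Global Convergence

**Theorem 1.** *Suppose Assumptions 1–4, and let $c_0>0$. There is a constant $\kappa_->0$, depending only on $c_0$, $\beta$, the graph and the $h_i$, with the following property. If*
$$p_n\ge c_0\gamma_n\quad\text{and}\quad r_n\le\kappa_-\gamma_n\log\Gamma_n\qquad\text{for all large }n,\tag{5}$$
*then, for every initial time and state, $\boldsymbol\theta_n\to\mathbf 1\otimes\theta_\star$ with probability one.*

The proof is in Appendix C. The constant $\kappa_-$ need not be known, since any choice with $r_n=o(\gamma_n\log\Gamma_n)$ meets the second condition. For instance, $\gamma_n=p_n=1/n$ and $q_n=0$ give global convergence with about $\log n$ broadcasts up to time $n$.

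### C. Case of a Higher Communication Rate

**Theorem 2.** *Suppose Assumptions 1–3. Let $\theta_\circ$ be such that, for some $a>0$,*
$$(\theta-\theta_\circ)^Th(\theta)\le-a|\theta-\theta_\circ|^2\quad\text{near }\theta_\circ.\tag{6}$$
*For every $\epsilon>0$ there are $\kappa_+<\infty$ and $\delta>0$ with the following property. If $r_n\ge\kappa_+\gamma_n\log\Gamma_n$ for all large $n$, then*
$$\lim_{n\to\infty}\ \inf_{|\boldsymbol x-\mathbf 1\otimes\theta_\circ|\le\delta}\mathbb P_{n,\boldsymbol x}\Big\{\sup_{k\ge n}|\boldsymbol\theta_k-\mathbf 1\otimes\theta_\circ|\le\epsilon\Big\}=1.$$

The proof is in Appendix D. For gradient fields, (6) holds at every nondegenerate local minimum. If one of these differs from $\theta_\star$, the conclusion of Theorem 1 therefore holds for $p_n=\kappa\gamma_n\log\Gamma_n$, $q_n=0$ when $\kappa$ is small, and fails when $\kappa$ is large. The critical order is $n^{-\nu}\log n$ if $\gamma_n=n^{-\nu}$ with $\nu<1$. It is $(\log\log n)/n$ if $\gamma_n=1/n$.

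### D. Role of Broadcasts and of Accessibility

**Proposition 1.** *Consider noiseless observations, $y_i=h_i$, under Assumptions 1–3.*

*a) There are fields satisfying Assumption 4, with $d=1$ and $N=2$, for which the conclusion of Theorem 1 fails when $p_n=0$, whatever the sequence $(q_n)$.*

*b) If $d=1$ and Assumption 4c) fails, then the conclusion of Theorem 1 fails for all sequences $(p_n)$ and $(q_n)$.*

The proof is in Appendix B.

## IV. Convergence Rates

We now study the averages $\bar{\boldsymbol\theta}_n=n^{-1}\sum_{k=1}^n\boldsymbol\theta_k$. Condition (5) leaves room for $r_n/\gamma_n$ to diverge, and this is all that the CLT needs.

**Assumption 5.**

a) $\gamma_n=\gamma_\star n^{-\nu}$ with $1/2<\nu<1$.

b) $r_n/\gamma_n\to\infty$ and $p_n/r_n\to\alpha\in[0,1]$.

c) The vector $(y_i(x_i,X_1))_{i\le N}$ has a moment of some order larger than two which is bounded for $\boldsymbol x$ near $\mathbf 1\otimes\theta_\star$. Its covariance is continuous at $\mathbf 1\otimes\theta_\star$, where its $d\times d$ blocks are denoted by $Q_{ij}$.

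Let $\hat W_1,\hat W_2,\dots$ be i.i.d., with the law of Assumption 1 for $p=\alpha$ and $q=1-\alpha$. The products $\hat W_l\cdots\hat W_1$ converge to $\mathbf 1\phi^T$, where $\phi$ is a random probability vector (see Appendix E). Set
$$\Upsilon_\alpha=\sum_{i,j}\mathbb E[\phi_i\phi_j]\,Q_{ij}.$$

**Theorem 3.** *Suppose Assumptions 1–5 and (5). For every initial state, $\sqrt n\,(\bar{\boldsymbol\theta}_n-\mathbf 1\otimes\theta_\star)$ converges in distribution to $\mathbf 1\otimes Z$, where*
$$Z\sim\mathcal N(0,H^{-1}\Upsilon_\alpha H^{-1}).$$

The proof is in Appendix E. If $\alpha=0$, the $\hat W_l$ are doubly stochastic, so $\phi=\mathbf 1/N$ and the covariance is that of the centralized averaged algorithm. One admissible choice, which uses no knowledge of the problem, is
$$p_n=\gamma_n,\qquad q_n=\gamma_n\log\log n\qquad\text{for large }n.\tag{7}$$
The broadcasts then make the convergence global, and the pairwise exchanges determine the variance.

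## V. An Application Framework

### A. Distributed Estimation

Let the nodes observe independent samples $X_{n,i}$ with densities $f_i(\theta_\star,\cdot)$, and take
$$Y_{n,i}=\nabla_\theta\log f_i(\theta_{n-1,i},X_{n,i}).$$
In a regular model, $h_i(\theta_\star)=0$, $H_i=Q_{ii}=\mathcal I_i$ is the Fisher information of node $i$, and $Q_{ij}=0$ for $i\ne j$. Assumption 4a) thus says that $\mathcal I=\sum_i\mathcal I_i$ is invertible. The covariance in Theorem 3 becomes
$$\mathcal I^{-1}\Big(\sum_iN^2\,\mathbb E[\phi_i^2]\,\mathcal I_i\Big)\mathcal I^{-1}.$$
Under (7), this is the Cramér–Rao bound $\mathcal I^{-1}$.

With broadcasts alone the rate is unchanged, but the covariance is larger. On the complete graph, $\phi=\sum_{k\ge0}\beta(1-\beta)^ke_{i_k}$ with independent uniform indices $i_k$. The bound is then multiplied by $1+(N-1)\beta/(2-\beta)$.

### B. Application to Source Localization

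Sensors are placed at distinct points $s_1,\dots,s_N$ of $\mathbb R^d$, $d\ge2$. Sensor $i$ observes
$$X_{n,i}\sim\mathcal N\big(\psi_i(|\theta_\star-s_i|^2),\sigma_i^2\big),$$
independently of the others, and $Y_{n,i}$ is the score. We assume that $\psi_i\in C^2([0,\infty))$, that $\psi_i'<0$, and that $\psi_i$ and $\psi_i'$ are bounded.

An example is $\psi_i(u)=A/(u+z_0^2)$ with $A,z_0>0$. This is the inverse square law of [1] for sensors at height $z_0$. The singular case $z_0=0$ is not covered.

A *sensor hyperplane* is a hyperplane which is the affine hull of some of the sensors.

**Theorem 4.** *Assume that two sensor hyperplanes have unit normals satisfying $|\mathsf n^T\mathsf n'|<1/2$. Let $\theta_\star$ be any point of $\mathbb R^d$, other than the mirror image of a sensor in a hyperplane containing all the remaining sensors. Then Assumptions 3, 4 and 5c) hold.*

*In particular, under Assumptions 1 and 5a) and the schedule (7), every node converges almost surely to $\theta_\star$ from any initial state, and its averaged estimate is asymptotically efficient.*

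The proof is in Appendix F. In the plane, the angle condition holds as soon as three of the sensors form a triangle with an angle strictly between $60^\circ$ and $120^\circ$. The source need not lie in the convex hull of the sensors. We do not claim that $60^\circ$ is optimal.

These conditions do not rule out local minima. Take the example above with
$$s_1=(0,0),\quad s_2=(1,0),\quad s_3=(0,L),\quad \theta_\star=(\tfrac12,1).$$
The point $(\tfrac12,-1)$ is a nondegenerate minimum of $F_1+F_2$. As $L\to\infty$, $F_3$ tends to zero in $C^2$ on bounded sets. By the implicit function theorem, $F_1+F_2+F_3$ has a nondegenerate minimum near that point when $L$ is large. By Theorem 2, this minimum is a trap at every communication rate allowed in [1]. By Theorem 4, it is not a trap under (7).

## Appendix

### A. Notations and Preliminaries

Set $J=\mathbf 1\mathbf 1^T/N$ and $J_\perp=I-J$. For $\boldsymbol x=(x_i)_{i\le N}$, write
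$$\boldsymbol x_\perp=J_\perp\boldsymbol x,\qquad\langle\boldsymbol x\rangle=\frac1N\sum_ix_i,\qquad|\boldsymbol x|_\infty=\max_i|x_i|,\qquad\boldsymbol h(\boldsymbol x)=(h_i(x_i))_{i\le N}.$$
Row-stochastic matrices do not increase $|\cdot|_\infty$, and their spectral norm $\|\cdot\|$ is at most $\sqrt N$. The $L^2$ norm is denoted by $\|\cdot\|_2$.

Let $(\mathcal F_n)$ be the filtration generated by $(X_n,W_n)$. Put $\boldsymbol\xi_n=\boldsymbol Y_n-\boldsymbol h(\boldsymbol\theta_{n-1})$, $\mathbf H=\operatorname{diag}(H_1,\dots,H_N)$, and
$$\varpi_n=\sum_{k>n}\gamma_k^2,\qquad m(n,t)=\max\{k\ge n:\Gamma_k-\Gamma_n\le t\}.$$
Constants $c,C>0$ may change from line to line.

Besides standard martingale results [13], we use the following two.

- *Robbins–Siegmund* [14]. Let $U_n,D_n\ge0$ be adapted, with $\mathbb E[U_n|\mathcal F_{n-1}]\le(1+a_n)U_{n-1}-D_{n-1}+a_n$, where $a_n\geq 0$ and $\sum a_n<\infty$. Then almost surely $U_n$ converges and $\sum D_n<\infty$.
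- *Freedman* [15]. A sum of martingale increments bounded by $b$, whose conditional variances add up to at most $v$, exceeds $x$ in absolute value with probability at most $2\exp(-x^2/(2v+2bx))$.

**Lemma 2.** *The matrix $\bar W_n=\mathbb EW_n$ is symmetric and stochastic. There is $\mu\in(0,1/2]$, depending only on the graph and on $\beta$, such that*
$$\mathbb E|W_n\boldsymbol x|^2\le|\boldsymbol x|^2-\mu r_n|\boldsymbol x_\perp|^2,\tag{8}$$
$$\mathbb E|(W_n\boldsymbol x)_\perp|^2\le(1-\mu r_n)|\boldsymbol x_\perp|^2,\qquad\|\bar W_n-J\|\le1-\mu r_n.\tag{9}$$

*Proof.* The matrix $I-\bar W_n$ is a multiple of the graph Laplacian, which gives the first claim. The identity
$$|(1-\beta)u+\beta v|^2=(1-\beta)|u|^2+\beta|v|^2-\beta(1-\beta)|u-v|^2$$
yields
$$\mathbb E|W_n\boldsymbol x|^2=|\boldsymbol x|^2-\Big(\frac{2\beta(1-\beta)p_n}{N}+\frac{q_n}{2|\mathsf E|}\Big)\sum_{\{i,j\}\in\mathsf E}|x_i-x_j|^2.$$
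The graph is connected, so (8) follows. Applying (8) to $\boldsymbol x_\perp$ gives the first part of (9). Jensen's inequality gives the second, after halving $\mu$. ∎

### B. Proofs of Lemma 1 and Proposition 1

*Proof of Lemma 1.* Fix $x\in D$. Let $\mathcal R$ be the set of those endpoints of relay paths from $x$ which lie in $\{V\le V(x)\}$. Suppose that $\vartheta$ is not in the closure of $\mathcal R$. This closure is then a compact subset of $D\setminus\{\vartheta\}$, on which $V$ attains its minimum at some point $z$.

By (4), the flow of some $h_i$, run for a short time, sends $z$ into the open set $\{V<V(z)\}$. By continuity, it does the same to the points of $\mathcal R$ close to $z$. Their images belong to $\mathcal R$, which contradicts the choice of $z$. ∎

*Proof of Proposition 1.* a) Take $h_1(x)=-x$. Let $h_2$ be Lipschitz, equal to $-x$ outside $[1/2,3]$, and at least $1$ on $[1,2]$. Assumption 4 holds with $\theta_\star=0$. Consider
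$$K=\{x_1\ge0,\ x_2\ge1,\ x_1+x_2\ge2\}.$$
Pairwise averaging preserves $K$. For large $n$, the local step is nondecreasing in each coordinate, and it sends $(u,2-u)$ into $K$ for every $u\in[0,1]$. Every point of $K$ dominates such a point, and $K$ is stable under increasing the coordinates. So the local step preserves $K$ as well. Finally, $0\notin K$ and $K$ is closed.

b) Apply Lemma 1 with $V(x)=(x-\theta_\star)^2$. Since its conclusion fails, there is, up to symmetry, a point $x_0>\theta_\star$ where all $h_i(x_0)\ge0$. The $h_i$ are locally Lipschitz and grow at most linearly, so $h_i(x)\ge-C(x-x_0)$ for $x\ge x_0$. For large $n$, both steps therefore preserve $[x_0,\infty)^N$. ∎

### C. Proof of Theorem 1

We take $\theta_\star=0$ and assume that $p_n\ge c_0\gamma_n$ for large $n$.

**Lemma 3 (Stability).** *With probability one, $\limsup_n|\boldsymbol\theta_n|_\infty\le R$.*

*Proof.* The function $u(x)=(|x|-R)_+^2$ is convex and has a Lipschitz gradient. Set
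$$U(\boldsymbol x)=\sum_iu(x_i),\qquad D(\boldsymbol x)=-\sum_i\nabla u(x_i)^Th_i(x_i).$$
The function $D$ is continuous. By Assumption 4b), it is nonnegative, and positive wherever $U>0$.

Convexity and the column stochasticity of $\bar W_n$ give $\mathbb EU(W_n\boldsymbol x)\le U(\boldsymbol x)$. Hence
$$\mathbb E[U(\boldsymbol\theta_n)|\mathcal F_{n-1}]\le(1+C\gamma_n^2)U(\boldsymbol\theta_{n-1})-\gamma_nD(\boldsymbol\theta_{n-1})+C\gamma_n^2.$$
So $U(\boldsymbol\theta_n)$ converges and $\sum\gamma_nD(\boldsymbol\theta_{n-1})<\infty$. The sequence is thus bounded and has a cluster point where $D=0$. It follows that $U(\boldsymbol\theta_n)\to0$. ∎

**Lemma 4 (Capture).** *There are $\epsilon_0,a>0$ such that, for large $n$,*
$$\mathbb E[|\boldsymbol\theta_n|^2|\mathcal F_{n-1}]\le(1-a\gamma_n)|\boldsymbol\theta_{n-1}|^2+C\gamma_n^2\quad\text{on }\{|\boldsymbol\theta_{n-1}|\le\epsilon_0\}.\tag{10}$$
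*Moreover, $\mathbb P_{n,\boldsymbol x}\{\boldsymbol\theta_k\to0\}\ge1/2$ for large $n$ and all $\boldsymbol x$ in $\mathcal U=\{|\boldsymbol x|\le\epsilon_0/2\}$.*

*Proof.* Write $\boldsymbol x=\boldsymbol\theta_{n-1}$ and suppose $|\boldsymbol x|\le1$. By (8) and Assumption 4a), the left side of (10) is at most
$$|\boldsymbol x|^2-\gamma_n\big(2\boldsymbol x^T\mathbf H\boldsymbol x+\mu c_0|\boldsymbol x_\perp|^2\big)+C\gamma_n|\boldsymbol x|^3+C\gamma_n^2.$$
The quadratic form in parentheses vanishes only if $\boldsymbol x=\mathbf 1\otimes v$ with $v^THv=0$. It is therefore positive definite, which gives (10).

Let $\tau$ be the first time $k\ge n$ at which $|\boldsymbol\theta_k|>\epsilon_0$. Then $|\boldsymbol\theta_{k\wedge\tau}|^2+C\varpi_k$ is a nonnegative supermartingale. Starting from $\mathcal U$, we get
$$\mathbb P\{\tau<\infty\}\le\tfrac14+C\varpi_n/\epsilon_0^2.$$
On $\{\tau=\infty\}$, the Robbins–Siegmund theorem shows that $|\boldsymbol\theta_k|^2$ converges and that $\sum\gamma_k|\boldsymbol\theta_{k-1}|^2<\infty$. The limit is thus zero. ∎

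It remains to show that $\mathcal U$ is visited infinitely often. Suppose that $r_n\le\kappa\gamma_n\log\Gamma_n$ for large $n$, where $\kappa>0$ is arbitrary for the moment. Assumption 2 gives $\gamma_n\le Cn^{-1/2}$ and $\Gamma_n\le Cn$, so $r_n\to0$. Hence, for large $n$,
$$\prod_{k=n+1}^{m(n,t)}(1-r_k)\ge(\Gamma_n+t)^{-2\kappa t}.\tag{11}$$

For subsets $\mathcal A,\mathcal B$ of $\mathbb R^{dN}$, write $\mathcal A\rightsquigarrow_t\mathcal B$ if there is $c>0$ such that, for all large $n$,
$$\inf_{\boldsymbol x\in\mathcal A}\mathbb P_{n,\boldsymbol x}\{\boldsymbol\theta_k\in\mathcal B\text{ for some }n\le k\le m(n,t)\}\ge c\,\Gamma_n^{-2\kappa t}.$$
This relation is preserved when $t$ increases, and under finite unions on the left. By the strong Markov property, $\mathcal A\rightsquigarrow_s\mathcal B$ and $\mathcal B\rightsquigarrow_t\mathcal B'$ imply $\mathcal A\rightsquigarrow_{s+t}\mathcal B'$. Define
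$$\mathcal A_i(x,\epsilon,M)=\{\boldsymbol x:|x_i-x|\le\epsilon,\ |\boldsymbol x|_\infty\le M\},\qquad\mathcal C(x,\epsilon)=\{\boldsymbol x:|\boldsymbol x-\mathbf 1\otimes x|_\infty\le\epsilon\}.$$

We shall condition on the whole sequence $W=(W_k)$. By Assumption 3, step $k$ multiplies $1+\mathbb E[|\boldsymbol\theta|_\infty\mid W]$ by at most $1+C\gamma_k$. Thus, if $|\boldsymbol\theta_n|_\infty\le M$ and $n<k\le m(n,t)$,
$$\mathbb E\big[|\boldsymbol\theta_k|_\infty+|\boldsymbol Y_k|_\infty\mid W\big]\le C(1+M)e^{Ct}.\tag{12}$$

**Lemma 5 (Burst).** *For all $i$, all $x$ and all $\epsilon,M,t>0$, we have $\mathcal A_i(x,\epsilon/3,M)\rightsquigarrow_t\mathcal C(x,\epsilon)$.*

*Proof.* The powers of $B_v$ converge to a matrix $B_v^\infty$ which copies the value of node $v$ to its neighbors. List the nodes as $v_1=i,v_2,\dots,v_N$, each one after the first being adjacent to an earlier one. Apply $B_{v_1}^\infty,\dots,B_{v_N}^\infty$ in this order. By induction, every sender holds $x_i$ when its turn comes, so the product equals $\mathbf 1e_i^T$. Hence there is a finite product $\Pi=B_{i_l}\cdots B_{i_1}$ such that
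$$|\Pi\boldsymbol x-\mathbf 1\otimes x_i|_\infty\le\epsilon/3\qquad\text{whenever }|\boldsymbol x|_\infty\le M.$$

Let $s\le\min(t,1)$. For large $n$, split $(n,m(n,s)]$ into $l$ consecutive intervals, over each of which the steps add up to at least $s/(2l)$. Let $E$ be the event that, for every $j$, the $j$th interval contains exactly one gossip, namely $B_{i_j}$. By (11),
$$\mathbb P(E)\ge\Big(\frac{c_0s}{2lN}\Big)^l(\Gamma_n+s)^{-2\kappa s}.$$

On $E$, the distance $|\boldsymbol\theta_{m(n,s)}-\Pi\boldsymbol\theta_n|_\infty$ is at most $\sum_{n<k\le m(n,s)}\gamma_k|\boldsymbol Y_k|_\infty$. By (12), the conditional mean of this sum is at most $C(1+M)s$. For $s$ small enough, the distance is therefore at most $\epsilon/3$ with conditional probability at least $1/2$. ∎

**Lemma 6 (Silence).** *Let $z$ solve $\dot z=h_i(z)$ on $[0,t]$, and let $\epsilon>0$. There are $M$ and $\delta>0$ such that $\mathcal C(z(0),\delta)\rightsquigarrow_t\mathcal A_i(z(t),\epsilon,M)$. The radius $\delta$ depends only on $h_i$, $z$ and $\epsilon$.*

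*Proof.* Condition on the absence of gossip in $(n,m(n,t)]$. The probability of this event is bounded below by (11). Node $i$ then runs an ordinary Robbins–Monro recursion. Stop it when it leaves the ball of radius $1+\max|z|$.

By Doob's inequality, the stopped sums $\sum\gamma_k\xi_{k,i}$ stay below $\delta$ in norm with probability at least $1-C\varpi_n/\delta^2$. In that case, Gronwall's lemma gives
$$|\theta_{k,i}-z(\Gamma_k-\Gamma_n)|\le C'(\delta+\gamma_n)$$
up to and including the stopping time, where $C'$ depends only on $h_i$ and $z$. For $\delta$ small and $n$ large, the recursion is therefore never stopped, and it ends within $\epsilon$ of $z(t)$.

Finally, (12) provides an $M$ such that $|\boldsymbol\theta_{m(n,t)}|_\infty\le M$ with conditional probability at least $3/4$. ∎

*End of the proof.* Put $\epsilon_1=\epsilon_0/(4\sqrt N)$ and let $|x|\le R+1$. Choose a relay path from $x$, of duration $T_x$, which ends at a point $x'$ with $|x'|\le\epsilon_1$. Then $\mathcal C(x',\epsilon_1)\subset\mathcal U$.

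Work backwards along the path. For each piece, apply Lemma 5 at its endpoint and then Lemma 6 along it, both with the node which drives that piece. This order is legitimate because Lemma 5 holds for every $M$. Finish with Lemma 5 for node 1 at the point $x$. Give the bursts a total duration of one. We obtain $\delta_x>0$ such that
$$\mathcal A_1(x,\delta_x,R+1)\rightsquigarrow_{T_x+1}\mathcal U.$$
By compactness, there is $T<\infty$ such that
$$\{|\boldsymbol x|_\infty\le R+1\}\rightsquigarrow_T\mathcal U.$$
The numbers $\epsilon_0$, $\delta_x$ and $T_x$ depend only on $c_0$, $\beta$, the graph and the fields. So does $T$, and we may now choose $\kappa=\kappa_-=1/(2T)$.

Let $n_j=m(0,jT)$, so that $m(n_j,T)\le n_{j+1}$ and $\Gamma_{n_j}\le jT$. Let $E_j$ be the event that $\mathcal U$ is visited during $[n_j,n_{j+1}]$. By Lemma 3, almost surely
$$\mathbb P(E_j|\mathcal F_{n_j})\ge c/j\qquad\text{for all large }j.$$
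By the conditional Borel–Cantelli lemma, $\mathcal U$ is visited infinitely often.

Lemma 4 then shows that $\mathbb P\{\boldsymbol\theta_k\to0\,|\,\mathcal F_n\}\ge1/2$ infinitely often. By Lévy's zero–one law, this conditional probability converges to the indicator of $\{\boldsymbol\theta_k\to0\}$. The indicator is therefore one almost surely. ∎

### D. Proof of Theorem 2

We first show that frequent gossip weights the nodes almost equally, except with exponentially small probability.

**Lemma 7.** *Let $n<n'$ and $t=\Gamma_{n'}-\Gamma_n\le1$. Assume that $r_k\ge\lambda\gamma_k$ on $(n,n']$, with $\lambda>0$. Set $\Phi_k=W_{n'}\cdots W_k$ and $S=\sum_{k=n+1}^{n'}\gamma_k\Phi_k$. For $0<\eta\le1$,*
$$\mathbb P\{\|J_\perp\Phi_{n+1}\|>\eta\}\le N\eta^{-2}e^{-\mu\lambda t},\qquad\mathbb P\{\|S-tJ\|>\eta\}\le Ce^{-c\lambda\eta^2},$$
*where $c$ and $C$ depend only on the graph and on $\beta$.*

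*Proof.* The first bound follows from (9) and Markov's inequality.

For the second, put $\Phi_{n'+1}=I$. Telescoping the products and using $(W_k-\bar W_k)J=0$, we get
$$S-\mathbb ES=\sum_{k=n+1}^{n'}\Phi_{k+1}(W_k-\bar W_k)G_k,\qquad G_k=\sum_{j=n+1}^k\gamma_jJ_\perp\bar W_{k-1}\cdots\bar W_j.$$
The terms of the first sum are martingale increments as $k$ decreases.

Let $\pi_{j,k}=\prod_{l=j}^{k-1}(1-\mu r_l)$. By (9), $\|G_k\|\le\sum_j\gamma_j\pi_{j,k}$. Telescoping again,
$$\sum_{j\le k}r_j\pi_{j,k}\le1+\mu^{-1},\qquad\sum_{k\ge j}r_k\pi_{j,k}\le\mu^{-1}.$$
It follows that $\|G_k\|\le C/\lambda$ and $\sum_kr_k\|G_k\|\le t/\mu$.

Also $\mathbb E\|W_k-\bar W_k\|^2\le Cr_k$. The increments are thus bounded by $C/\lambda$, and their conditional variances add up to at most $C\sum_kr_k\|G_k\|^2\le C/\lambda$. Freedman's inequality, applied to each entry, gives
$$\mathbb P\{\|S-\mathbb ES\|>\eta/2\}\le Ce^{-c\lambda\eta^2}.$$

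Finally, $\|\mathbb ES-tJ\|\le\sum_j\gamma_j\pi_{j,n'+1}\le C/\lambda$. If this last bound exceeds $\eta/2$, then $\lambda\eta^2$ is bounded and the claim holds after enlarging $C$. ∎

Take $\theta_\circ=0$. We may assume that $\epsilon\le1$ and that (6) holds for $|\theta|\le\epsilon$. Note that (6) forces $h(0)=0$. Let $s\in(0,1)$ be small, to be fixed below. The constants $C$ do not depend on $s$.

Start at time $n$, and let $\tau$ be the first time at which $|\boldsymbol\theta_k|>\epsilon$. We separate the observation noise by setting
$$\boldsymbol\zeta_n=0,\qquad\boldsymbol\zeta_k=W_k(\boldsymbol\zeta_{k-1}+\gamma_k\boldsymbol\xi_k1_{k\le\tau}).$$
By (8), $|\boldsymbol\zeta_k|^2+C\varpi_k$ is a supermartingale. Hence $\sup_k|\boldsymbol\zeta_k|\le s$, except with probability $C\varpi_n/s^2$.

Let $n_0=n$ and $n_{j+1}=m(n_j,s)$. For large $n$, the lengths $t_j=\Gamma_{n_{j+1}}-\Gamma_{n_j}$ lie in $[s/2,s]$. Apply Lemma 7 to each window, with $\eta=s^2$ and $\lambda=\kappa_+\log\Gamma_{n_j}$. If $\kappa_+$ is large enough in terms of $s$, the probability that either norm exceeds $s^2$ in some window is at most
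$$C_s\sum_{j\ge0}(\Gamma_n+js/2)^{-2},$$
which tends to zero as $n\to\infty$. We work outside these exceptional events from now on.

The difference $\boldsymbol u_k=\boldsymbol\theta_k-\boldsymbol\zeta_k$ satisfies
$$\boldsymbol u_k=W_k\big(\boldsymbol u_{k-1}+\gamma_k\boldsymbol h(\boldsymbol\theta_{k-1})\big)\qquad\text{for }k\le\tau.$$
Put $b=\epsilon/(2\sqrt N)$ and $\delta=\min(b,s^{3/2})$. We show by induction that
$$\tau>n_j,\qquad|\langle\boldsymbol u_{n_j}\rangle|\le b,\qquad|\boldsymbol u_{n_j,\perp}|\le s^{3/2}.\tag{13}$$
This holds for $j=0$. Assume it for $j$, and write $v=\langle\boldsymbol u_{n_j}\rangle$.

Since $\boldsymbol h$ is bounded on the unit ball, $|\boldsymbol\theta_k-\mathbf 1\otimes v|\le Cs$ for $n_j\le k\le n_{j+1}\wedge\tau$. For small $s$, this implies $\tau>n_{j+1}$.

Let $\Phi$ be the product of the gossip matrices over the window, and let $S$ be as in Lemma 7. Since $\boldsymbol h$ is Lipschitz on the unit ball,
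$$\begin{aligned}\boldsymbol u_{n_{j+1}}&=\mathbf 1\otimes v+\Phi\boldsymbol u_{n_j,\perp}+S\boldsymbol h(\mathbf 1\otimes v)+O(s^2)\\&=\mathbf 1\otimes(v+t_jh(v))+\Phi\boldsymbol u_{n_j,\perp}+O(s^2).\end{aligned}$$
By (6) and the bound $|h(v)|\le C|v|$, we have $|v+t_jh(v)|\le(1-as/4)|v|$ for small $s$. Therefore
$$|\boldsymbol u_{n_{j+1},\perp}|\le Cs^2,\qquad|\langle\boldsymbol u_{n_{j+1}}\rangle|\le(1-as/4)b+Cs^{3/2}.$$
For $s$ small enough, this gives (13) at $j+1$. Thus $\tau=\infty$. ∎

### E. Proof of Theorem 3

Take $\theta_\star=0$. We follow the decomposition of Polyak and Juditsky [16], with random matrices in place of deterministic ones.

In each column of $W_k\cdots W_j$, the largest entry is nonincreasing in $k$ and the smallest is nondecreasing. Their difference tends to zero in $L^2$ by (9). So the product converges almost surely to $\mathbf 1\phi_j^T$, for a random probability vector $\phi_j$. The same argument defines $\phi$. We write $\phi_j^T\boldsymbol v=\sum_i\phi_{j,i}v_i$.

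*Step 1: the linearized recursion.* Set $A_k=W_k(I-\gamma_k\mathbf H)$, and define
$$M_{j,n}=\gamma_j\sum_{k=j}^nA_k\cdots A_{j+1}W_j,\qquad M_j\boldsymbol v=\mathbf 1\otimes H^{-1}\phi_j^T\boldsymbol v.$$
We claim that, for $n_0$ large,
$$\sup_{n\ge j>n_0}\mathbb E\|M_{j,n}\|^2<\infty,\qquad\frac1n\sum_{j=n_0+1}^n\mathbb E\|M_{j,n}-M_j\|^2\to0.\tag{14}$$

By (8) and the positivity argument of Lemma 4, there is $b>0$ such that, for large $k$,
$$\begin{aligned}\mathbb E|A_k\boldsymbol x|^2&\le(1+C\gamma_k^2)|\boldsymbol x|^2-2\gamma_k\boldsymbol x^T\mathbf H\boldsymbol x-\tfrac\mu2r_k|\boldsymbol x_\perp|^2\\&\le(1-2b\gamma_k)|\boldsymbol x|^2-\tfrac\mu4r_k|\boldsymbol x_\perp|^2.\end{aligned}\tag{15}$$
Fix a unit vector $\boldsymbol v$, and let $\boldsymbol u_k=A_k\cdots A_{j+1}W_j\boldsymbol v$ for $k\ge j$. Then
$$\|\boldsymbol u_k\|_2\le e^{-b(\Gamma_k-\Gamma_j)},\qquad\sum_{k>j}r_k\|\boldsymbol u_{k-1,\perp}\|_2^2\le4/\mu.\tag{16}$$

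Let $\lambda_j=\inf_{k\ge j}r_k/\gamma_k$, which tends to infinity. Split the sum below at $m(j,t)$ and use the Cauchy–Schwarz inequality on the first part. For every $t>0$,
$$\sum_{k>j}\gamma_k\|\boldsymbol u_{k-1,\perp}\|_2\le C\sqrt{t/\lambda_j}+Ce^{-bt}.\tag{17}$$
Hence this sum tends to zero as $j\to\infty$.

Now compare $\boldsymbol u_k$ with pure gossip. The difference $\boldsymbol w_k=\boldsymbol u_k-W_k\cdots W_j\boldsymbol v$ satisfies
$$\boldsymbol w_j=0,\qquad\boldsymbol w_k=W_k\boldsymbol f_k,\qquad\boldsymbol f_k=\boldsymbol w_{k-1}-\gamma_k\mathbf H\boldsymbol u_{k-1}.$$
By (9), $\|\boldsymbol w_{k,\perp}\|_2^2\le(1-\mu r_k)\|\boldsymbol f_{k,\perp}\|_2^2$. We bound $\boldsymbol f_{k,\perp}$ by the inequality $(1-t)|x+y|^2\le|x|^2+|y|^2/t$ with $t=\mu r_k/2$. This gives
$$\|\boldsymbol w_{k,\perp}\|_2^2+\tfrac\mu2r_k\|\boldsymbol f_{k,\perp}\|_2^2\le\|\boldsymbol w_{k-1,\perp}\|_2^2+C\frac{\gamma_k^2}{r_k}\|\boldsymbol u_{k-1}\|_2^2.$$
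Summing and using (16), we obtain $\sum_{k>j}r_k\|\boldsymbol f_{k,\perp}\|_2^2\le C/\lambda_j$.

On the other hand,
$$\langle\boldsymbol w_k\rangle=\langle\boldsymbol w_{k-1}\rangle-\gamma_k\langle\mathbf H\boldsymbol u_{k-1}\rangle+\langle(W_k-I)\boldsymbol f_{k,\perp}\rangle.$$
Since $\bar W_k$ is doubly stochastic, the last term is a martingale increment. Its variance is at most $Cr_k\|\boldsymbol f_{k,\perp}\|_2^2$. Moreover, $\langle\boldsymbol w_k\rangle\to-\phi_j^T\boldsymbol v$ in $L^2$. Consequently,
$$\Big\|\sum_{k>j}\gamma_k\langle\mathbf H\boldsymbol u_{k-1}\rangle-\phi_j^T\boldsymbol v\Big\|_2\le C\lambda_j^{-1/2}.$$
We have $\langle\mathbf H\boldsymbol u\rangle=H\langle\boldsymbol u\rangle+O(|\boldsymbol u_\perp|)$. Together with (17), this shows that
$$\Big\|\sum_{k\ge j}\gamma_{k+1}\boldsymbol u_k-M_j\boldsymbol v\Big\|_2\to0\qquad\text{as }j\to\infty.$$

By (16), the $L^2$ distance between this series and $M_{j,n}\boldsymbol v$ is at most
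$$\sum_{k\ge j}(\gamma_j-\gamma_{k+1})e^{-b(\Gamma_k-\Gamma_j)}+Ce^{-b(n-j)\gamma_n}.$$
Since $\log(\gamma_k/\gamma_{k+1})=o(\gamma_{k+1})$, we have $\gamma_j/\gamma_{k+1}\le\exp(\eta_j(\Gamma_{k+1}-\Gamma_j))$ for some $\eta_j\to0$. The first sum is therefore $O(\eta_j)$. As $n\gamma_n\to\infty$, (14) follows by letting $\boldsymbol v$ run through a basis.

*Step 2: a law of large numbers.* We claim that
$$\frac1n\sum_{j\le n}\phi_j\phi_j^T\to\mathbb E[\phi\phi^T]\quad\text{in probability}.\tag{18}$$
Let $\Pi_{j,l}$ be the product of the first $l$ gossip matrices used from time $j$ on. Set $\phi_j^{(l)}=\Pi_{j,l}^T\mathbf 1/N$.

The row $\phi_j^T$ is a convex combination of the rows of $\Pi_{j,l}$, so $|\phi_j-\phi_j^{(l)}|\le\|J_\perp\Pi_{j,l}\|$. Given the gossip times, the $l$ matrices are independent and satisfy (9) with $r=1$. Hence
$$\mathbb E|\phi_j-\phi_j^{(l)}|^2\le N(1-\mu)^l.$$
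The same bound holds for $\phi$ and its truncation $\phi^{(l)}$. It is thus enough to prove (18) for the truncated vectors, with $l$ fixed.

Since $p_k/r_k\to\alpha$, $\phi_j^{(l)}$ converges in law to $\phi^{(l)}$. This identifies the limit of the means.

To bound the variance, choose $\nu<\nu'<1$ and put $L_n=\lceil n^{\nu'}\rceil$. For $n_0<j\le n$, the expected number of gossips in $[j,j+L_n)$ is at least $c_0L_n\gamma_{2n}$, which tends to infinity. So this interval contains $l$ gossips with probability tending to one, uniformly in $j$. Replace $\phi_j^{(l)}$ by zero when it does not. The resulting variables are bounded and $L_n$-dependent. Their average has variance $O(L_n/n)$, which proves (18).

*Step 3: the nonlinear recursion.* Decrease $\epsilon_0$ so that the moment bound in Assumption 5c) holds on the ball of radius $\epsilon_0$. Fix a large $n_0$, and let $\tau$ be the first time $k\ge n_0$ at which $|\boldsymbol\theta_k|>\epsilon_0$.

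By (10), $v_k=\mathbb E[|\boldsymbol\theta_k|^21_{k<\tau}]$ satisfies $v_k\le(1-a\gamma_k)v_{k-1}+C\gamma_k^2$. Hence $v_k=O(\gamma_k)$. For $j>n_0$, set
$$\boldsymbol\rho_j=\big(\boldsymbol h(\boldsymbol\theta_{j-1})+\mathbf H\boldsymbol\theta_{j-1}\big)1_{j\le\tau}.$$
Then $\mathbb E|\boldsymbol\rho_j|=O(\gamma_j)$. Let $\boldsymbol\xi_j'=\boldsymbol\xi_j$ if $j\le\tau$, and $\boldsymbol\xi_j'=(y_i(0,X_j))_{i\le N}$ otherwise. On $\{\tau=\infty\}$,
$$\sum_{k=n_0+1}^n\boldsymbol\theta_k=\sum_{k=n_0+1}^nA_k\cdots A_{n_0+1}\boldsymbol\theta_{n_0}+\sum_{j=n_0+1}^nM_{j,n}\boldsymbol\rho_j+\sum_{j=n_0+1}^nM_{j,n}\boldsymbol\xi_j'.$$

The first sum on the right is bounded in $L^1$ by (15), because $\sum_ke^{-b\Gamma_k}<\infty$. In the second, $M_{j,n}$ is independent of $\boldsymbol\rho_j$. By (14), this sum has $L^1$ norm $O(\Gamma_n)=o(\sqrt n)$.

For the third sum, use the filtration $\mathcal G_j=\sigma(W,X_1,\dots,X_j)$. All the matrices are $\mathcal G_0$-measurable. The $\boldsymbol\xi_j'$ are martingale increments with bounded conditional moments of an order larger than two. By (14), replacing $M_{j,n}$ with $M_j$ costs $o(\sqrt n)$ in $L^2$. We are left with
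$$\mathbf 1\otimes H^{-1}\sum_{j=n_0+1}^n\phi_j^T\boldsymbol\xi_j'.$$
By Theorem 1, the conditional covariance of $\boldsymbol\xi_j'$ converges almost surely to $[Q_{ik}]$. By (18) and the martingale CLT [13, Corollary 3.1], $n^{-1/2}\sum_j\phi_j^T\boldsymbol\xi_j'$ converges in law to $\mathcal N(0,\Upsilon_\alpha)$.

Thus $\sqrt n\,\bar{\boldsymbol\theta}_n$ coincides on $\{\tau=\infty\}$ with a sequence having the announced limit. By Theorem 1, $\mathbb P\{\tau=\infty\}\to1$ as $n_0\to\infty$. ∎

### F. Proof of Theorem 4

Put $g_i(z)=|z-s_i|^2-|\theta_\star-s_i|^2$. The score is
$$y_i(z,X_n)=2\sigma_i^{-2}\big(X_{n,i}-\psi_i(|z-s_i|^2)\big)\,\psi_i'(|z-s_i|^2)\,(z-s_i).$$
Assumptions 3 and 5c) follow from this formula. Taking expectations,
$$h_i(z)=-\omega_i(z)\,g_i(z)\,(z-s_i),\tag{19}$$
where
$$\omega_i(z)=2\sigma_i^{-2}\,\psi_i'(|z-s_i|^2)\int_0^1\psi_i'\big(|\theta_\star-s_i|^2+tg_i(z)\big)\,dt$$
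is positive and continuously differentiable.

Assumption 4b) is clear from (19). Assumption 4a) holds with
$$H_i=2\omega_i(\theta_\star)(\theta_\star-s_i)(\theta_\star-s_i)^T.$$
These matrices have a positive definite sum, because the sensors affinely span $\mathbb R^d$. It remains to prove accessibility.

**Lemma 8.** *Let $\mathcal P$ be a sensor hyperplane and let $D$ be an open half-space bounded by $\mathcal P$. Let $\vartheta$ be whichever of $\theta_\star$ and its mirror image in $\mathcal P$ lies in the closure of $D$. Then $\vartheta$ is accessible from every point of $D$.*

*Proof.* Let $\ell$ be the signed distance to $\mathcal P$, positive on $D$. Set
$$V(z)=\frac{|z-\vartheta|^2}{\ell(z)},\qquad z\in D.$$
When $\vartheta\in D$, this is an increasing function of the hyperbolic distance to $\vartheta$ in the Poincaré half-space $D$. In all cases, the set
$$\{\vartheta\}\cup\{V\le a\}=\{z:|z-\vartheta|^2\le a\ell(z)\}$$
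is a closed ball.

For $s_i\in\mathcal P$, we have $\nabla\ell^T(z-s_i)=\ell(z)$ and $|\vartheta-s_i|=|\theta_\star-s_i|$. Hence
$$\nabla V(z)^T(z-s_i)=\frac{2(z-\vartheta)^T(z-s_i)-|z-\vartheta|^2}{\ell(z)}=\frac{g_i(z)}{\ell(z)}.$$
By (19),
$$\nabla V(z)^Th_i(z)=-\frac{\omega_i(z)\,g_i(z)^2}{\ell(z)}.$$
The sensors in $\mathcal P$ affinely span $\mathcal P$. So their functions $g_i$ vanish together only at $\theta_\star$ and at its mirror image. Thus (4) holds, and Lemma 1 applies. ∎

Let $\mathcal P$ and $\mathcal P'$ be the two hyperplanes of the theorem. Choose the signs of their signed distances $\ell,\ell'$, and their order, so that
$$0\le\ell(\theta_\star)\le\ell'(\theta_\star).$$
Orient the normals accordingly. Let $K$ be the set of points from which $\theta_\star$ is not accessible.

We first show that $K\subset\mathcal P$. If $\ell(\theta_\star)=0$, this follows from Lemma 8 applied to both sides of $\mathcal P$. Otherwise, the mirror image $\theta_\star'=\theta_\star-2\ell(\theta_\star)\mathsf n$ satisfies
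$$\ell'(\theta_\star')=\ell'(\theta_\star)-2\ell(\theta_\star)\,\mathsf n^T\mathsf n'>0.$$
By Lemma 8 for $\mathcal P'$, the point $\theta_\star$ is then accessible from a whole neighborhood of $\theta_\star'$. By Lemma 8 for $\mathcal P$, one of $\theta_\star$ and $\theta_\star'$ is accessible from any point outside $\mathcal P$. Concatenating paths gives $K\subset\mathcal P$.

Suppose now that $z\in K$. The set $K$ is forward invariant under each flow. If $s_j\notin\mathcal P$, the vector $z-s_j$ is transverse to $\mathcal P$, so (19) forces $g_j(z)=0$. Such a sensor exists, and hence $K$ lies in a sphere.

By (19), a nonconstant orbit of any $h_i$ contains a straight segment, which a sphere cannot contain. So $h_i(z)=0$ for every $i$. This means that every sensor either equals $z$ or is equidistant from $z$ and $\theta_\star$.

Since $z\ne\theta_\star$ and the sensors affinely span $\mathbb R^d$, they cannot all lie in the hyperplane bisecting $z$ and $\theta_\star$. So $z$ is a sensor and all the others lie in that hyperplane. This is the case excluded in the statement. Therefore $K$ is empty.

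The last assertion of the theorem follows from Theorems 1 and 3 and from Section V-A. ∎
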